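\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dbar}{\bar\partial}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Stability of the Schur Decomposition and\\ the Distance to Derogatory Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a perturbation bound for the Schur decomposition of a non-derogatory complex $n\times n$ matrix that needs no separation of the eigenvalues. Suppose the matrix has norm one and lies at distance $\Delta$ from the derogatory matrices. Then its Schur subspaces move by at most $Kn\Delta^{-2}\varepsilon$, where $K$ is an absolute constant and $\varepsilon$ is the trace norm of the perturbation plus the total displacement of the ordered eigenvalues. The power $2$ cannot be replaced by a smaller one independent of $n$, and for every such matrix the best constant is at least $\Delta^{-1/2}/(3n)$. The upper bound extends, with a suitable $\Delta$, to every stable invariant subspace of an arbitrary matrix. For Schur decompositions of derogatory matrices the analogous polynomial bound fails, even for perturbations that preserve the Jordan form.
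\end{abstract}

\begin{keyword}
perturbation theory \sep Schur decomposition \sep derogatory matrices \sep condition numbers \sep stable invariant subspaces \sep the Gohberg-Kaashoek numbers.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Perturbation bounds for Schur decompositions and invariant subspaces are of two kinds. The explicit ones \cite{BKS,D86,KK,KPC,LW,S73} require separated eigenvalues and blow up when the eigenvalues meet. Those that allow a multiple eigenvalue to split \cite{GLR,MNO1,MNO2,RRR,Xu} give an order of convergence, with a constant and a neighborhood that depend on the matrix. In this paper we identify what governs this constant for non-derogatory matrices.

Throughout, $n\ge2$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ are the spectral, Frobenius and trace norms. Singular values are listed in \emph{increasing} order, $s_1\le s_2\le\dots$. The letter $K$ stands for an \emph{absolute} constant, which may change from line to line. The \emph{gap} between two subspaces is $\theta(\M,\N)=\|P_\M-P_\N\|$, where $P_\M$ is the orthogonal projector onto $\M$. If $\dim\M=\dim\N$, it equals the semigap $\max\{\|a-P_\N a\|:a\in\M,\ \|a\|=1\}$.

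\subsection{Stability of Eigenvalues}

For eigenvalues there is an explicit bound that holds for all matrices. The following form is due to Bhatia, Elsner and Krause (see \cite[Theorem VIII.1.5]{Bh}).

\begin{proposition}\label{eig}
The eigenvalues $\lambda_i$ of $A_0\in\C^{n\times n}$ and $\mu_i$ of $A\in\C^{n\times n}$ can be paired so that
$$|\lambda_i-\mu_i|\le4(\|A_0\|+\|A\|)^{1-1/n}\|A-A_0\|^{1/n},\qquad i=1,\dots,n.$$
\end{proposition}

Schur vectors can be just as sensitive. Let $J_n$ denote the nilpotent upper triangular Jordan block of size $n$.

\begin{example}\label{ex1}
Let $A_0=J_n+\diag(\lambda_1,\dots,\lambda_n)$, where the $\lambda_i$ are distinct and $|\lambda_i|\le\frac1{2n}$. Let $A=A_0+te_ne_1^*$.
\end{example}

The characteristic polynomial of $A$ is $\prod(z-\lambda_i)-t$. Hence the eigenvalue $\mu_1$ that starts from $\lambda_1$ has initial speed at least $n^{n-1}$. Its eigenvector is $(1,\mu_1-\lambda_1,\dots)^\top$, so any Lipschitz bound for the first Schur vector in terms of $\|A-A_0\|$ has a constant at least $n^{n-1}$.

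Here the vector moves because the eigenvalue does. So we ask: how much sensitivity does the Schur decomposition have \emph{beyond} that of the eigenvalues?

\subsection{Stability of the Schur Decomposition}

A \emph{Schur decomposition} of $A$ is a factorization $A=UTU^*$ with $U$ unitary and $T$ upper triangular. A matrix is \emph{derogatory} if one of its eigenspaces has dimension at least two.

Minenkova, Nitch-Griffin and Olshevsky \cite{MNO1} considered the estimate
\begin{equation}\label{holder}
\|U-U_0\|+\|T-T_0\|\le c(A_0)\|A-A_0\|^{1/n}
\end{equation}
for $A$ near $A_0$. They call it \emph{forward} stability if the decomposition of $A_0$ is prescribed, and \emph{backward} stability if that of $A$ is prescribed. They observed that forward stability fails for derogatory $A_0$. In \cite{MNO2} they obtained it for perturbations that preserve the Gohberg-Kaashoek numbers, and in particular for non-derogatory $A_0$.

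In the proof in \cite{MNO2} the exponent $1/n$ already enters through the eigenvalues. That proof passes through Jordan-type bases, which may be arbitrarily ill-conditioned, and it gives no estimate for $c(A_0)$ or for the neighborhood. We do not use the results of \cite{MNO1,MNO2} below.

\subsubsection{Distance to Derogatory Matrices}

By the Eckart-Young theorem, the distance from $A_0$ to the derogatory matrices is
$$\Delta(A_0)=\min_{z\in\C}s_2(zI-A_0).$$
Let $A_0=U_0T_0U_0^*$ and $A=UTU^*$ be Schur decompositions, with diagonals $\lambda_1,\dots,\lambda_n$ and $\mu_1,\dots,\mu_n$. Let $\Theta(U_0,U)$ be the maximum over $k$ of the gap between the spans of the first $k$ columns of $U_0$ and of $U$. For $A_0\ne0$ put
\begin{equation}\label{eps}
\varepsilon=\frac1{\|A_0\|}\Big(\|A-A_0\|_1+\sum_{i=1}^n|\lambda_i-\mu_i|\Big).
\end{equation}
Our main result is the following.

\begin{theorem}[Stability without Separation]\label{main}
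Let $A_0\in\C^{n\times n}$ be non-derogatory and let $\kappa=\|A_0\|/\Delta(A_0)$. For every $A\in\C^{n\times n}$ and all Schur decompositions $A_0=U_0T_0U_0^*$ and $A=UTU^*$,
\begin{equation}\label{maineq}
\Theta(U_0,U)\le K\kappa^2\min\{n,\kappa\}\,\varepsilon.
\end{equation}
Moreover, there is a diagonal unitary matrix $D$ such that
\begin{equation}\label{maineq2}
\|UD-U_0\|+\frac{\|D^*TD-T_0\|}{\|A_0\|}\le K(\log n)\,\kappa^2\min\{n,\kappa\}\,\varepsilon.
\end{equation}
\end{theorem}

The perturbation need not be small. Neither the distances between the eigenvalues of $A_0$ nor the conditioning of its Jordan basis appears in the bound.

The number $\kappa$ can be moderate when the classical bounds are huge or infinite. By Lemma~\ref{shift}, every companion matrix has $\Delta\ge1/n$, whatever its eigenvalues are. This includes $J_n$, so $\kappa\le3n$ in Example~\ref{ex1}.

Combining Theorem~\ref{main} with Proposition~\ref{eig}, we obtain \eqref{holder} in both directions with a polynomial constant.

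\begin{corollary}[Forward and Backward Stability]\label{cor}
Let $A_0$ be non-derogatory, $\|A_0\|=1$ and $\|A-A_0\|\le1$. For any Schur decomposition of one of the two matrices there is a Schur decomposition of the other such that
$$\|U-U_0\|+\|T-T_0\|\le\frac{Kn^2\log n}{\Delta(A_0)^2}\,\|A-A_0\|^{1/n}.$$
\end{corollary}

Theorem~\ref{main} has a converse. Let $\cond(A_0,U_0)$ be the least $c$ such that $\Theta(U_0,U)\le c\,\varepsilon$ for all $A=UTU^*$.

\begin{theorem}[Lower Bounds]\label{lower}
Let $\kappa$ be as in Theorem~\ref{main}.
\begin{itemize}
\item[(i)] Every Schur decomposition of a non-derogatory $A_0$ satisfies $\cond(A_0,U_0)\ge\kappa^{1/2}/(3n)$.
\item[(ii)] For every even $n\ge4$ there are $c_n>0$ and non-derogatory upper triangular matrices $A_0$ with arbitrarily large $\kappa$ and $\cond(A_0,I)\ge c_n\kappa^{2-2/n}$.
\end{itemize}
\end{theorem}

Thus, for every non-derogatory matrix,
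$$\frac{\kappa^{1/2}}{3n}\le\cond(A_0,U_0)\le Kn\kappa^2.$$
This relates a condition number to a distance to ill-posedness, in the spirit of Demmel \cite{D87}. Once the motion of the eigenvalues is accounted for, the ill-posed set is the set of derogatory matrices, which has codimension three. In the classical theory it is the hypersurface of matrices with a multiple eigenvalue. We make no claim that the factors depending on $n$ are optimal.

\subsubsection{Stable Invariant Subspaces}

We derive Theorem~\ref{main} from a result about one invariant subspace of a possibly derogatory matrix. Let $\M_0\ne\{0\},\C^n$ be invariant for $A_0$. With respect to $\C^n=\M_0\oplus\M_0^\perp$ write
\begin{equation}\label{block}
A_0=\begin{bmatrix}B_1&C\\0&B_2\end{bmatrix}
\end{equation}
and define
$$\Delta(A_0,\M_0)=\min_{z\in\C}\max\big\{s_1(zI-B_1),\ s_1(zI-B_2),\ s_2(zI-A_0)\big\}.$$
Clearly $\Delta(A_0)\le\Delta(A_0,\M_0)\le\|A_0\|$.

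The subspace $\M_0$ is \emph{stable} if every sequence of matrices converging to $A_0$ has invariant subspaces converging to $\M_0$. By the theorem of Bart, Gohberg and Kaashoek \cite{BGK} and Campbell and Daughtry \cite{CD}, this happens exactly when every common eigenvalue of $B_1$ and $B_2$ has geometric multiplicity one for $A_0$. In our notation the condition is $\Delta(A_0,\M_0)>0$. The next theorem is a quantitative form of this criterion.

For operators $X,Y$ on Hilbert spaces of the same finite dimension, let
$$\rho(X,Y)=\min\big\{\|X-X'\|_1+\|Y-Y'\|_1:\ \det(zI-X')\equiv\det(zI-Y')\big\}.$$
Changing the diagonal of a Schur form shows that $\rho(X,Y)\le\sum|\lambda_i(X)-\lambda_i(Y)|$ for any pairing of the eigenvalues.

Let $\M$ be invariant for $A$, with $\dim\M=\dim\M_0$. Let $A_1,A_2$ be the diagonal blocks of $A$ with respect to $\M\oplus\M^\perp$, and put
$$\widehat\varepsilon=\frac{\|A-A_0\|_1+\rho(B_1,A_1)+\rho(B_2,A_2)}{\|A_0\|}.$$

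\begin{theorem}[Stable Invariant Subspaces]\label{sub}
Let $\M_0\ne\{0\},\C^n$ be a stable invariant subspace of $A_0$ and let $\widehat\kappa=\|A_0\|/\Delta(A_0,\M_0)$.
\begin{itemize}
\item[(i)] For all $A$ and $\M$ as above, $\theta(\M_0,\M)\le K\widehat\kappa^{\,2}\min\{n,\widehat\kappa\}\,\widehat\varepsilon$.
\item[(ii)] There are $A$ and $\M$ as above with $\theta(\M_0,\M)=1$ and $\widehat\varepsilon\le12\,\widehat\kappa^{-1/2}$.
\end{itemize}
\end{theorem}

Without its third term, $\Delta(A_0,\M_0)$ would be the separation $\mathrm{sep}_\lambda(B_1,B_2)$ of Varah and Demmel \cite{D86,V}. When that number is not small, a contour separates the pseudospectra of the two blocks, and bounds follow from integrating resolvents along it. Theorem~\ref{sub} also covers the case where the pseudospectra overlap and no such contour exists.

\subsubsection{Other Gohberg-Kaashoek Numbers}

The \emph{Gohberg-Kaashoek (GK) numbers} $m_1(A)\ge m_2(A)\ge\dots$ are the degrees of the invariant factors of $A$. Non-derogatory matrices have GK numbers $(n,0,\dots,0)$. For $A$ close enough to $A_0$, the GK numbers of $A$ \emph{dominate} those of $A_0$, i.e. $\sum_{i\le k}m_i(A)\ge\sum_{i\le k}m_i(A_0)$ for all $k$ (see \cite{DBT,MP}).

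Let $r(A_0)$ be the radius of the largest open ball about $A_0$ in which this domination holds. For non-derogatory $A_0$ we have $r(A_0)=\Delta(A_0)$. In view of \cite{MNO2}, one might expect a version of Theorem~\ref{main} for all $A_0$, with $r(A_0)$ in place of $\Delta(A_0)$, for perturbations that preserve the GK numbers. This is false.

\begin{theorem}[Derogatory Matrices]\label{derog}
For every $n$ divisible by $4$ there are similar nilpotent matrices $A_0,A\in\C^{n\times n}$, each with two Jordan blocks of size $n/2$, such that
$$\|A_0\|\le1,\qquad r(A_0)\ge\frac1{2n},\qquad\|A-A_0\|=2^{-n/4},$$
and there is a Schur decomposition $A=UTU^*$ with $\|U-U_0\|\ge1/\sqrt2$ for every Schur decomposition $A_0=U_0T_0U_0^*$.
\end{theorem}

Hence no backward bound linear in $\varepsilon$ can have a constant polynomial in $n$ and $\|A_0\|/r(A_0)$. Since $r(A)\ge\frac1{2n}-2^{-n/4}$, exchanging the two matrices excludes such a forward bound as well.

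\subsubsection{Organization of the Paper}

Section 2 contains three auxiliary lemmas. In Section 3 we show that if $A$ is close to $A_0$ and has the same eigenvalues, then $zI-A$ and $zI-A_0$ differ by factors close to $I$ wherever $zI-A_0$ has exactly one small singular value. In Section 4 we patch this local information together and estimate the gap by an area integral. Section 5 completes the proofs of the upper bounds, Section 6 proves the lower bounds, and Section 7 proves Theorem~\ref{derog}.

Three ideas come from earlier work. Removing one small singular value by a Schur complement is the method of Grushin problems \cite{SZ}. Patching local solutions and then estimating $\dbar$ is the standard approach to corona problems \cite{H}. Bounding the length of a rational curve by Crofton's formula follows the proof of Spijker's lemma by Wegert and Trefethen \cite{WT}.

\section{Auxiliary Results}

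The first lemma is used in the examples.

\begin{lemma}\label{shift}
Let $m\ge2$ and $0<w_2\le\dots\le w_m$. Let $H\in\C^{m\times m}$ satisfy $(Hx)_i=w_{i+1}x_{i+1}$ for $i<m$, its last row being arbitrary. Then $s_2(zI-H)\ge w_2/m$ for all $z\in\C$.
\end{lemma}

\begin{proof}
Let $p$ be the largest index with $w_p\le|z|$, or $p=1$ if there is none. Take $x$ with $x_p=0$ and put $y=(zI-H)x$. From $y_i=zx_i-w_{i+1}x_{i+1}$ we get
$$|x_i|\le|x_{i+1}|+\frac{|y_i|}{w_2}\quad(i<p),\qquad|x_{i+1}|\le|x_i|+\frac{|y_i|}{w_2}\quad(p\le i<m).$$
Thus each $|x_i|$ is at most $\sqrt m\|y\|/w_2$. Hence $\|y\|\ge(w_2/m)\|x\|$ on a hyperplane, and the minimax principle gives the claim.
\end{proof}

The second lemma passes from gaps to unitary factors.

\begin{lemma}\label{phases}
For unitary $U_0,U\in\C^{n\times n}$ there is a diagonal unitary $D$ with $\|UD-U_0\|\le2\lceil\log_2n\rceil\,\Theta(U_0,U)$.
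\end{lemma}

\begin{proof}
Let $W=U_0^*U$ and $\Theta=\Theta(U_0,U)$. If $W$ is partitioned after row and column $k$, both off-diagonal blocks have norm at most $\Theta$.

Bisect the index set repeatedly. This writes $W-\diag W$ as a sum of $\lceil\log_2n\rceil$ block diagonal matrices. Their nonzero blocks have the form $\left[\begin{smallmatrix}0&X\\Y&0\end{smallmatrix}\right]$, where $X,Y$ are submatrices of the off-diagonal blocks above. So $\|W-\diag W\|\le a$, where $a=\lceil\log_2n\rceil\Theta$. In particular $1-a\le|w_{kk}|\le1$. If we choose $D$ so that $WD$ has a nonnegative diagonal, then $\|WD-I\|\le2a$.
\end{proof}

The third lemma will control all the derivatives in our argument. Fix $\eta>0$. For $H\in\C^{p\times p}$ define the following functions of $z\in\C$:
$$W=\begin{bmatrix}\eta I\\zI-H\end{bmatrix},\qquad\Pi_H=W(W^*W)^{-1}W^*,\qquad\omega_H=\big\|(I-\Pi_H)W'(W^*W)^{-1/2}\big\|.$$
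Here $W'=dW/dz$, and $\Pi_H$ is the orthogonal projector onto the range of $W$.

\begin{lemma}\label{speed}
The derivative of $\Pi_H$ at $z$ in any unit direction has norm $\omega_H(z)$. For every $\zeta\in\C$,
\begin{equation}\label{speedeq}
\iint_{|z|\le2}\frac{\omega_H(z)}{|z-\zeta|}\,d^2z\le K\min\{p,1/\eta\},
\end{equation}
where $d^2z$ denotes area measure.
\end{lemma}

\begin{proof}
The derivative in the direction $e^{i\phi}$ is $Z+Z^*$, where
$$Z=e^{i\phi}(I-\Pi_H)W'(W^*W)^{-1}W^*.$$
Since $Z=(I-\Pi_H)Z\Pi_H$, we have $\|Z+Z^*\|=\|Z\|=\omega_H$. Also $\omega_H\le1/\eta$, because $W^*W\ge\eta^2I$. So the integral is at most $4\pi/\eta$.

Next, let $f(t)$, $t\in\mathbb R$, be the exterior product of the columns of $W(\zeta+te^{i\phi})$. It is a vector polynomial of degree at most $p$ without zeros. We claim that the curve $f/\|f\|$ has speed at least $\omega_H$.

To see this at $t_0$, multiply $W$ on the right by the value of $(W^*W)^{-1/2}$ at $t_0$. This multiplies $f$ by a positive constant and makes the columns $w_j$ orthonormal at $t_0$. The component of $\dot f$ orthogonal to $\C f$ is then the sum of the mutually orthogonal vectors
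$$w_1\wedge\dots\wedge(I-\Pi_H)\dot w_j\wedge\dots\wedge w_p,\qquad j=1,\dots,p.$$
Its norm is the Frobenius norm of the matrix in the definition of $\omega_H$. This proves the claim.

By Crofton's formula (see \cite[Section 2]{EK}), the length of a curve on the unit sphere of a real Euclidean space is $\pi$ times the mean number of its intersections with a random hyperplane through the origin. For almost every real linear functional $\ell$, the function $\ell(f(t))$ is a nonzero real polynomial of degree at most $p$. Therefore
$$\int_{\mathbb R}\omega_H(\zeta+te^{i\phi})\,dt\le\pi p.$$
Integrating over $\phi\in[0,\pi)$, we see that the integral in \eqref{speedeq} is at most $\pi^2p$.
\end{proof}

\section{Isospectral Perturbations and Local Equivalence}

Let $L=L(z)=zI-A_0$. In this section $\eta>0$ is fixed and $\Omega\subset\C$ is an open set on which
\begin{equation}\label{one}
s_1(L)\le\eta/2,\qquad s_2(L)\ge\eta.
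\end{equation}
For $z\in\Omega$ take a singular value decomposition $L=\sum s_iu_iv_i^*$. Write $u=u_1$, $v=v_1$ and
$$P_u=uu^*,\qquad P_v=vv^*,\qquad R=\sum_{i\ge2}s_i^{-1}v_iu_i^*.$$
These three matrices do not depend on the choice of the decomposition, and
\begin{equation}\label{R}
LR=I-P_u,\qquad RL=I-P_v,\qquad\|R\|\le1/\eta.
\end{equation}
Below, \emph{smooth} means infinitely differentiable in $\operatorname{Re}z$ and $\operatorname{Im}z$, and $\dbar=\partial/\partial\bar z$.

\begin{lemma}\label{smooth}
The functions $P_u$, $P_v$ and $\eta R$ are smooth on $\Omega$. Their first partial derivatives have norm at most $K\omega_{A_0}$.
\end{lemma}

\begin{proof}
The blocks of $\Pi_{A_0}$ satisfy
\begin{gather*}
\Pi_{11}=\eta^2(\eta^2I+L^*L)^{-1},\qquad\Pi_{12}=\eta(\eta^2I+L^*L)^{-1}L^*,\\
I-\Pi_{22}=\eta^2(\eta^2I+LL^*)^{-1}.
\end{gather*}
By \eqref{one}, $\Pi_{11}$ has one eigenvalue in $[4/5,1]$, with eigenvector $v$. Its other eigenvalues lie in $[0,1/2]$. Hence
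\begin{gather*}
I-P_v=\frac1{2\pi i}\oint_{|w|=2/3}(wI-\Pi_{11})^{-1}dw,\\
\eta R=\frac1{2\pi i}\oint_{|w|=2/3}(wI-\Pi_{11})^{-1}\Pi_{12}\,\frac{dw}{1-w}.
\end{gather*}
The first formula with $I-\Pi_{22}$ in place of $\Pi_{11}$ gives $I-P_u$. All the resolvents on the contour have norm at most $15/2$. It remains to differentiate under the integral sign and to use Lemma~\ref{speed}.
\end{proof}

The next lemma is the key step. Its bounds do not involve $s_1(L)$, which may be exponentially small or zero.

\begin{lemma}\label{equiv}
Let $A=A_0+E$ have the same characteristic polynomial as $A_0$, and let $\|E\|_1\le\eta/4$. Then there are smooth matrix functions $X,Y$ on $\Omega$ such that
\begin{gather}
(zI-A_0)(I-X)=(I+Y)(zI-A),\label{equiveq}\\
\|X\|+\|Y\|\le K\frac{\|E\|_1}\eta,\qquad\|\dbar X\|+\|\dbar Y\|\le K\omega_{A_0}\frac{\|E\|_1}\eta.\label{XY}
\end{gather}
\end{lemma}

\begin{proof}
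Since $\|RE\|_1\le1/4$, we may define
$$\beta=1-\frac1{\det(I-RE)},\qquad X=RE+\beta P_v,\qquad Y=P_uE(I-RE)^{-1}R.$$
The series $\log\det(I-RE)=-\sum_{j\ge1}\tr\big((RE)^j\big)/j$ shows that $|\beta|\le K\|E\|_1/\eta$. Moreover,
$$\dbar\beta=-(1-\beta)\tr\big((I-RE)^{-1}(\dbar R)E\big).$$
Together with Lemma~\ref{smooth}, this gives \eqref{XY}.

Identity \eqref{equiveq} says that $LX+Y(L-E)=E$. Put $\gamma=u^*E(I-RE)^{-1}v$. By \eqref{R},
\begin{align*}
LX&=(I-P_u)E+\beta s_1uv^*,\\
Y(L-E)&=P_uE(I-RE)^{-1}(I-RE-P_v)=P_uE-\gamma uv^*.
\end{align*}
So we have to show that $\gamma=\beta s_1$. If $z$ is not an eigenvalue of $A_0$, then $L^{-1}=R+s_1^{-1}vu^*$. The equality of the characteristic polynomials gives
$$1=\frac{\det(L-E)}{\det L}=\det\big(I-RE-s_1^{-1}vu^*E\big)=\det(I-RE)\Big(1-\frac\gamma{s_1}\Big).$$
This means that $\gamma=\beta s_1$. At the eigenvalues \eqref{equiveq} follows by continuity.
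\end{proof}

\section{Gap between Invariant Subspaces}

We now treat the case in which the eigenvalues do not move.

\begin{proposition}\label{iso}
Let $A_0$ and $\M_0$ be as in \eqref{block}, with $\|A_0\|\le1$ and $0<\eta\le\Delta(A_0,\M_0)$. Let $\M$ be an invariant subspace of $A=A_0+E$. Suppose that the diagonal blocks $A_1,A_2$ have the same characteristic polynomials as $B_1,B_2$, respectively. Then
$$\theta(\M_0,\M)\le K\min\{n,1/\eta\}\,\frac{\|E\|_1}{\eta^2}.$$
\end{proposition}

\begin{proof}
Note that $\eta\le1$. Put
$$\nu=\min\{n,1/\eta\},\qquad\delta=\|E\|_1/\eta^2,\qquad\omega=\omega_{A_0}+\omega_{B_1}+\omega_{B_2}.$$
A gap never exceeds one, so we may assume that $\nu\delta$ is less than a sufficiently small absolute constant. Then so are $\delta$ and $\|E\|_1/\eta$.

Fix a unit vector $a\in\M$, and write $a=(a_1,a_2)$ with respect to $\M_0\oplus\M_0^\perp$. We must show that $\|a_2\|\le K\nu\delta$. Let
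$$x(z)=(zI-A)^{-1}a,\qquad\chi(z)=\det(zI-B_1)=\det(zI-A_1).$$
Since $a\in\M$, the product $\chi x$ is a polynomial. Factor $L=zI-A_0$ as
$$L=G_2G_1,\qquad G_1=\begin{bmatrix}zI-B_1&0\\0&I\end{bmatrix},\qquad G_2=\begin{bmatrix}I&-C\\0&zI-B_2\end{bmatrix}.$$

The idea is as follows. If $A=A_0$ and $a\in\M_0$, then $G_1x=G_2^{-1}a$ is constant. In general we build from these two expressions one function that has no poles and is nearly holomorphic. We then recover $a_2$ from its behavior at infinity.

\medskip
\emph{Step 1. Three local functions.} The plane is covered by the open sets
\begin{gather*}
\Omega_j=\{z:s_1(zI-B_j)>\eta/8\},\quad j=1,2,\\
\Omega_0=\{z:s_1(zI-B_1)<\eta/2\ \text{ and }\ s_1(zI-B_2)<\eta/2\}.
\end{gather*}
For $j=1,2$ we have $\|G_j^{-1}\|\le K/\eta$ on $\Omega_j$. The functions
$$y_1=G_1x\quad\text{on }\Omega_1,\qquad y_2=G_2^{-1}a\quad\text{on }\Omega_2$$
are holomorphic.

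On $\Omega_0$ we have $s_1(L)\le s_1(zI-B_1)<\eta/2$, and $s_2(L)\ge\eta$ by the definition of $\Delta(A_0,\M_0)$. So Section 3 applies with $\Omega=\Omega_0$. It provides $X$ and $Y$, and we may assume that their norms are at most $1/2$. Put $\widetilde x=(I-X)x$. Outside the spectrum of $A_0$, \eqref{equiveq} and \eqref{R} give
\begin{equation}\label{xt}
L\widetilde x=(I+Y)a,\qquad\widetilde x=R(I+Y)a+P_v\widetilde x.
\end{equation}
There we define
$$y_0=G_1\widetilde x=G_2^{-1}(I+Y)a.$$

We claim that $y_0$ extends smoothly to the whole of $\Omega_0$. Let $N=\adj L$ be the adjugate of $L$. The vector $Nu$ is a multiple of $v$ of norm $s_2\cdots s_n>0$. Hence
$$P_v=\frac{NP_uN^*}{\tr(NP_uN^*)}.$$
Since $N=\adj G_1\adj G_2$, we have $G_1N=\chi\adj G_2$. Therefore $G_1P_v$ is the product of $\chi$ and a smooth function. As $\chi\widetilde x$ is smooth, so is $G_1P_v\widetilde x$. The claim now follows from the second formula in \eqref{xt}.

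\medskip
\emph{Step 2. Patching.} Let $\psi$ equal $0$ on $[0,1/4]$, equal $1$ on $[1/3,\infty)$, and be linear in between. Put $\alpha_j=\psi\big(s_1(zI-B_j)/\eta\big)$ for $j=1,2$, and
$$\varphi_0=(1-\alpha_1)(1-\alpha_2),\qquad\varphi_1=\alpha_1(1-\alpha_2),\qquad\varphi_2=\alpha_2.$$
This is a Lipschitz partition of unity, and the support of $\varphi_j$ lies in $\Omega_j$.

The upper left block of $\Pi_{B_j}$ has norm $\big(1+s_1(zI-B_j)^2/\eta^2\big)^{-1}$. So $\alpha_j$ is a Lipschitz function of this norm, with an absolute Lipschitz constant. By Lemma~\ref{speed},
\begin{equation}\label{phi}
|\dbar\varphi_j|\le K\omega\quad\text{almost everywhere},\qquad j=0,1,2.
\end{equation}

The function $y=\sum\varphi_jy_j$ is locally Lipschitz on $\C$. For $|z|\ge2$ we have $\varphi_2=1$, so
\begin{equation}\label{inf}
y(z)=\begin{bmatrix}a_1+C(zI-B_2)^{-1}a_2\\(zI-B_2)^{-1}a_2\end{bmatrix},\qquad|z|\ge2.
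\end{equation}
In particular, the number $b=1+\sup_{z\in\C}\|y(z)\|$ is finite.

\medskip
\emph{Step 3. Estimate of $\dbar y$.} Let $|z|\le2$, so that $\|G_1\|\le3$, and suppose that $z$ is not an eigenvalue of $A_0$. On the respective intersections of the sets $\Omega_j$ we have
\begin{gather*}
y_1-y_2=G_2^{-1}EG_1^{-1}y_1,\qquad y_1-y_0=G_1XG_1^{-1}y_1,\\
y_0-y_2=G_2^{-1}Ya.
\end{gather*}
Let $b(z)=1+\max\{\|y_j(z)\|:z\in\Omega_j\}$. By \eqref{XY}, each of these differences has norm at most $K\delta\,b(z)$. Since $y(z)$ is a convex combination of the vectors $y_j(z)$, we get $b(z)\le b+K\delta\,b(z)$. As $\delta$ is small, $b(z)\le2b$. Using $\sum\dbar\varphi_j=0$ and \eqref{phi}, we conclude that almost everywhere
\begin{equation}\label{part1}
\Big\|\sum_j(\dbar\varphi_j)y_j\Big\|\le K\omega\delta b.
\end{equation}

The only other term in $\dbar y$ is $\varphi_0\dbar y_0$. On $\Omega_0$ we have $\dbar y_0=-G_1h$, where $h=(\dbar X)x$. Applying $\dbar$ to the first formula in \eqref{xt}, we find $Lh=-(\dbar Y)a$. Thus $h=-R(\dbar Y)a+P_vh$, and
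\begin{equation}\label{y0}
\|\dbar y_0\|\le\frac3\eta\|\dbar Y\|+\|\dbar X\|\,\|G_1v\|\,\|x\|.
\end{equation}

The factor $\|x\|$ may be very large, but the product $\|G_1v\|\,\|x\|$ is under control. Indeed, $\|x\|\le2\|\widetilde x\|$. By \eqref{xt}, $\|\widetilde x-P_v\widetilde x\|\le2/\eta$. Hence
$$\|G_1v\|\,\|\widetilde x\|\le\|G_1P_v\widetilde x\|+\frac6\eta\le\|y_0\|+\frac{12}\eta\le\frac{14b}\eta.$$
Now \eqref{XY} and \eqref{y0} give $\|\dbar y_0\|\le K\omega\delta b$. Together with \eqref{part1}, this yields
\begin{equation}\label{dbary}
\|\dbar y\|\le K\omega\delta b\quad\text{almost everywhere in }|z|\le2.
\end{equation}

\medskip
\emph{Step 4. Integration.} The function $y$ is locally Lipschitz, is holomorphic for $|z|>2$, and tends to $(a_1,0)$ at infinity. By the Cauchy-Pompeiu formula,
\begin{equation}\label{CP}
y(\zeta)=\begin{bmatrix}a_1\\0\end{bmatrix}+\frac1\pi\iint_{|z|\le2}\frac{\dbar y(z)}{\zeta-z}\,d^2z,\qquad\zeta\in\C.
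\end{equation}
From \eqref{dbary} and Lemma~\ref{speed} we get $b\le2+K\nu\delta b$. Since $\nu\delta$ is small, $b\le4$.

Finally, multiply the second component of \eqref{CP} by $\zeta$ and let $\zeta\to\infty$. By \eqref{inf}, the left-hand side tends to $a_2$. Therefore
$$\|a_2\|\le\frac1\pi\iint_{|z|\le2}\|\dbar y\|\,d^2z\le K\delta\iint_{|z|\le2}\frac{\omega(z)}{|z|}\,d^2z\le K\nu\delta,$$
which completes the proof.
\end{proof}

\section{Forward and Backward Stability}

In this section we let the eigenvalues move and finish the proofs of the upper bounds.

\begin{proof}[Proof of Theorem~\ref{sub}(i)]
Scale so that $\|A_0\|=1$ and write $\Delta=\Delta(A_0,\M_0)$. If $\widehat\varepsilon\ge\Delta/2$, the claim follows from $\theta\le1$. So let $\widehat\varepsilon<\Delta/2$.

Replace the diagonal blocks of $A_0$ and $A$ by the minimizers in the definitions of $\rho(B_1,A_1)$ and $\rho(B_2,A_2)$. We obtain matrices $A_0'$ and $A'$ that leave $\M_0$ and $\M$ invariant, respectively. Their corresponding diagonal blocks have equal characteristic polynomials, and
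$$\|A'-A_0'\|_1\le\widehat\varepsilon,\qquad\|A_0'-A_0\|\le\widehat\varepsilon.$$
In particular $\|A_0'\|\le2$. Singular values are $1$-Lipschitz, so $\Delta(A_0',\M_0)\ge\Delta/2$. It remains to apply Proposition~\ref{iso} to $A_0'/2$ and $A'/2$ with $\eta=\Delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $1\le k<n$, let $\M_0$ and $\M$ be the spans of the first $k$ columns of $U_0$ and $U$. Then $\widehat\kappa\le\kappa$ and $\widehat\varepsilon\le\varepsilon$. So Theorem~\ref{sub}(i) gives \eqref{maineq}. Inequality \eqref{maineq2} follows from Lemma~\ref{phases} and from
$$\|D^*TD-T_0\|\le\|A-A_0\|+2\|A_0\|\,\|UD-U_0\|,$$
which holds because $D^*TD=(UD)^*A(UD)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The eigenvalues can be placed on the diagonal of a Schur form in any order. Choose the second decomposition so that the two diagonals are paired as in Proposition~\ref{eig}. Then $\varepsilon\le13n\|A-A_0\|^{1/n}$, and we apply \eqref{maineq2}. If $U_0$ was prescribed, we replace $U$ by $UD$. If $U$ was prescribed, we replace $U_0$ by $U_0D^*$.
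\end{proof}

\section{Lower Bounds}

Let $\ad_HZ=HZ-ZH$, regarded as an operator on matrices with the Frobenius norm. At the end of the next proof we use its singular values to bound the distance to a more degenerate structure, as in \cite{EEK}.

\begin{proof}[Proof of Theorem~\ref{lower}(i)]
We may assume that $\|A_0\|=1$ and $U_0=I$, so that $A_0=T_0$. Put $\Lambda=n\cond(A_0,I)$. For a strictly lower triangular $X$, let $\mathcal BX$ be the lower triangular part of $\ad_{T_0}X$, including the diagonal. Let $Y=\ad_{T_0}X-\mathcal BX$, and for $t>0$ consider
$$A=(I+tX)(T_0+tY)(I+tX)^{-1}=T_0-t\,\mathcal BX+O(t^2).$$

The unitary factor $U$ in a QR factorization of $I+tX$ gives a Schur decomposition of $A$ with the same diagonal as $T_0$. Moreover, $\Theta(I,U)=t\max_k\|X_k\|+o(t)$, where $X_k$ is the lower left $(n-k)\times k$ corner of $X$. The nonzero entries of any row of $X$ lie in one of these corners. Letting $t\to0$, we get
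$$\|X\|_F\le\sqrt n\max_k\|X_k\|\le\sqrt n\cond(A_0,I)\|\mathcal BX\|_1\le\Lambda\|\mathcal BX\|_F.$$
So $\mathcal B$ has $d=n(n-1)/2$ singular values that are at least $1/\Lambda$. As $\|\mathcal B\|\le2$, we also have $\Lambda\ge1/2$.

Split the domain of $\ad_{T_0}$ into upper and strictly lower triangular matrices. Split its target into strictly upper and lower triangular matrices. Then
$$\ad_{T_0}=\begin{bmatrix}\mathcal A&\mathcal C\\0&\mathcal B\end{bmatrix},\qquad\|\mathcal C\|\le2.$$
For upper triangular $Z$ and strictly lower triangular $X$ we have $\tr((\mathcal AZ)X)=-\tr(Z\,\mathcal BX)$. Thus $-\mathcal A$ is the transpose of $\mathcal B$ in suitably ordered bases of matrix units, and it has the same $d$ nonzero singular values.

Restrict the first block column to $(\ker\mathcal A)^\perp$ and project the second block row onto $\operatorname{Im}\mathcal B$. The result is a block triangular operator of size $2d$. Its inverse has norm at most $\Lambda+2\Lambda^2\le4\Lambda^2$. Hence $\ad_{T_0}$ has $2d=n^2-n$ singular values that are at least $1/(4\Lambda^2)$.

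Let $H$ be a derogatory matrix with $\|H-T_0\|=\Delta(A_0)$. Its commutant has dimension greater than $n$, so $\operatorname{rank}\ad_H<n^2-n$. Therefore
$$\frac1{4\Lambda^2}\le\|\ad_{T_0}-\ad_H\|\le2\Delta(A_0).$$
This gives $\Lambda\ge(\kappa/8)^{1/2}\ge\kappa^{1/2}/3$.
\end{proof}

For part (ii) we use two nearby Jordan blocks, a classical example of poor separation (cf. \cite{V}).

\begin{proof}[Proof of Theorem~\ref{lower}(ii)]
Let $n=2m$, $J=J_m$, $0<t\le1$ and $A_0=J\oplus(J+tI)$. Then $1\le\|A_0\|\le2$ and $\Delta(A_0)\le t$, so $\kappa\to\infty$ as $t\to0$.

By Lemma~\ref{shift}, both diagonal blocks of $zI-A_0$ have $s_2\ge1/m$. One of the numbers $|z|$, $|z-t|$ is at least $t/2$, and the corresponding block has an inverse of norm at most $m(2/t)^m$. Hence $\Delta(A_0)\ge(t/2)^m/m$ and $\kappa\le2m(2/t)^m$.

The equation $tZ+\ad_JZ=e_me_1^*$ has the solution
$$Z=\sum_{j=0}^{2m-2}(-1)^jt^{-j-1}\ad_J^j(e_me_1^*).$$
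Its $(1,m)$ entry has modulus $\binom{2m-2}{m-1}t^{1-2m}$. For $\tau>0$ let
$$S=\begin{bmatrix}I&0\\\tau Z&I\end{bmatrix},\qquad A=SA_0S^{-1}=A_0-\tau\begin{bmatrix}0&0\\e_me_1^*&0\end{bmatrix}.$$
A QR factorization of $S$ gives a Schur decomposition of $A$ with the same diagonal as $A_0$. For it, $\varepsilon\le\tau$ and $\Theta(I,U)\ge\tau\|Z\|+o(\tau)$ as $\tau\to0$. So $\cond(A_0,I)\ge t^{1-2m}\ge c_n\kappa^{2-1/m}$.
\end{proof}

We also need the following fact (see \cite[Theorem 14.3.1]{GLR}).

\begin{proposition}\label{isolated}
Let $\M_0$ be invariant for $A$. Suppose that $z$ is an eigenvalue of $A$ both on $\M_0$ and on $\C^n/\M_0$, and that $\dim\ker(zI-A)\ge2$. Then $\M_0$ is not isolated among the invariant subspaces of $A$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{sub}(ii)]
Let $\|A_0\|=1$ and $\Delta=\Delta(A_0,\M_0)\le1$. Fix a point $z$ at which the minimum in the definition of $\Delta$ is attained. We modify $L=zI-A_0$ twice, keeping it block triangular. Denote its diagonal blocks by $L_1$ and $L_2$.

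First make $L_1$ and $L_2$ singular by rank one changes of norm at most $\Delta$ each. After this $s_2(L)\le2\Delta$. Let $v\in\ker L_1$ be a unit vector. For the second change there are two cases.

If there is a unit vector $x_1\in\M_0$ with $x_1\perp v$ and $\|L_1x_1\|\le4\sqrt\Delta$, we replace $L_1$ by $L_1(I-x_1x_1^*)$.

Otherwise choose a unit vector $x\perp v$ with $\|Lx\|\le2\Delta$. Write $x=x_1+x_2$, where $x_1\in\M_0$ and $x_2\in\M_0^\perp$. Then
$$4\sqrt\Delta\,\|x_1\|\le\|L_1x_1\|\le2\Delta+\|x_2\|.$$
This forces $\|x_2\|\ge\sqrt\Delta/2$, since otherwise $\|x_1\|>3/4$ and the inequality fails. We replace $L$ by $L-(Lx)x_2^*/\|x_2\|^2$. The new matrix annihilates $v$ and $x$, and its lower right block annihilates $x_2$.

In both cases the second change has rank at most one and norm at most $4\sqrt\Delta$. So the matrix $A=zI-L$ satisfies $\|A-A_0\|_1\le6\sqrt\Delta$, and Proposition~\ref{isolated} applies to it.

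Let $\mathcal Z$ be the set of $A$-invariant subspaces on which $A$ has the same characteristic polynomial as on $\M_0$. This polynomial depends continuously on the subspace and takes finitely many values. Hence $\mathcal Z$ contains all invariant subspaces near $\M_0$, and it is an infinite closed algebraic subset of the Grassmannian. The complements of $\M_0^\perp$ form an affine space, and compact algebraic subsets of a complex affine space are finite. So some $\M\in\mathcal Z$ meets $\M_0^\perp$ nontrivially, i.e. $\theta(\M_0,\M)=1$.

The diagonal blocks of $A$ for $\M$ have the same characteristic polynomials as its diagonal blocks for $\M_0$. Passing to the block diagonal part does not increase the trace norm, so $\rho(B_1,A_1)+\rho(B_2,A_2)\le\|A-A_0\|_1$. Thus $\widehat\varepsilon\le12\sqrt\Delta$.
\end{proof}

\section{Derogatory Matrices and Failure of Polynomial Bounds}

Our example consists of two weighted shifts. They have an almost exact intertwiner that is concentrated in the middle of the two Jordan chains.

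\begin{proof}[Proof of Theorem~\ref{derog}]
Let $n=4k$ and $m=2k$. Let $e_1,\dots,e_m,f_1,\dots,f_m$ be an orthonormal basis of $\C^n$, and set $e_0=f_0=0$. Define
$$A_0e_i=w_ie_{i-1},\qquad A_0f_i=\tfrac12f_{i-1},\qquad w_i=\begin{cases}1/4,&i\le k+1,\\1,&i>k+1.\end{cases}$$
Then $\|A_0\|\le1$, and $A_0$ is nilpotent with two Jordan blocks of size $m$.

By Lemma~\ref{shift}, each of the two diagonal blocks of $zI-A_0$ has $s_2\ge\frac1{4m}$. So $s_3(zI-A_0)\ge\frac1{2n}$ for all $z$. A matrix at distance less than $\frac1{2n}$ from $A_0$ therefore has at most two Jordan blocks for each eigenvalue. It has at most two nonzero GK numbers, and these dominate $(m,m)$. Hence $r(A_0)\ge\frac1{2n}$.

Define $Z$ by $Ze_i=0$ for all $i$, $Zf_m=0$, and
$$Zf_i=x_ie_{i+1},\qquad x_i=2^{-|i-k|},\qquad1\le i<m.$$
For $1<i<m$ we have $x_iw_{i+1}=x_{i-1}/2$. So $A_0Z-ZA_0$ annihilates all basis vectors except $f_1$ and $f_m$, for which
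$$(A_0Z-ZA_0)f_1=2^{-k-1}e_1,\qquad(A_0Z-ZA_0)f_m=-2^{-k}e_m.$$
Since $Z^2=0$ and $ZA_0Z=0$, the matrix
$$A=(I+Z)A_0(I+Z)^{-1}=A_0+ZA_0-A_0Z$$
is similar to $A_0$ and satisfies $\|A-A_0\|=2^{-k}$.

The subspace $\M=(I+Z)\operatorname{span}\{f_1,\dots,f_k\}$ is invariant for $A$ and contains $f_k+e_{k+1}$. Take a Schur decomposition $A=UTU^*$ in which the first $k$ columns of $U$ span $\M$. Then $Uc=(f_k+e_{k+1})/\sqrt2$ for a unit vector $c$ supported on the first $k$ coordinates.

Now let $A_0=U_0T_0U_0^*$ be any Schur decomposition. The matrix $T_0$ is strictly upper triangular, so $T_0^kc=0$. Hence
$$U_0c\in\ker A_0^k=\operatorname{span}\{e_1,\dots,e_k,f_1,\dots,f_k\}.$$
This subspace is orthogonal to $e_{k+1}$, and therefore $\|(U-U_0)c\|\ge1/\sqrt2$.
\end{proof}

In conclusion, for a non-derogatory matrix the sensitivity of the Schur decomposition beyond that of the eigenvalues is governed, up to polynomial factors, by the distance to a more degenerate GK structure. Already for two Jordan blocks this is no longer true.

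\end{document}
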